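# What the Nemirovski Directions Contribute to Sequential Subspace Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SESOP method of Narkiss and Zibulevsky owes its $1/N^2$ rate to two search directions: the vector from the starting point to the current point, and a weighted sum of all gradients. We ask what happens to the worst case when the weights are changed or a direction is removed. We consider smooth convex functions in unrestricted dimension, exact subspace minimization without preconditioning, and a fixed number $m$ of stored steps and gradients.

For positive weights whose consecutive ratios are bounded above and below, the worst-case error equals the value of an explicit convex program, up to a factor depending only on $m$ and the ratio bound. This gives a necessary and sufficient condition for such weights to yield the rate $1/N^2$. Weights $(k+1)^p$ with $0\le p\le1$ yield the order $N^{-1-p}$, and weights $\exp(k^\alpha)$ with $0<\alpha\le1$ yield the order $N^{\alpha-2}$.

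Without the direction from the starting point, the worst-case error relative to the initial distance stops decreasing after $m+2$ iterations, and we find its exact value. The weighted sum, with any positive weights, postpones this by exactly one iteration.

## 1 Introduction

Let $f$ be a convex function with an $L$-Lipschitz gradient and a minimizer $x_*$, where $\|x_0-x_*\|\le R$. Write $g_k=\nabla f(x_k)$. Each iteration of SESOP [9] minimizes $f$ over a small affine subspace through $x_k$. Its directions are $g_k$, several recent steps and gradients, and the two *Nemirovski directions* [10]

$$d_k^{(1)}=x_k-x_0,\qquad d_k^{(2)}=\sum_{i=0}^k w_ig_i .$$

We call them the *anchor* and the *sum*. The weights used in [9] are $w_k=\omega_k$, where

$$\omega_{-1}=0,\qquad \omega_k=\tfrac12+\sqrt{\tfrac14+\omega_{k-1}^2}. \tag{1}$$

The analysis in [9] first derives an inequality valid for arbitrary weights. It extracts the bound $O(1/N)$ for unit weights and $O(1/N^2)$ for the weights (1). The same report also runs SESOP with the Nemirovski directions removed.

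An upper bound cannot tell us whether these choices affect the method or only its analysis, because an exact subspace search might compensate for poor weights. We therefore ask how the true worst case depends on the weights and on each of the two directions.

### 1.1 Earlier work

Subspace methods built on recent steps go back to Miele and Cantrell [8] and Cragg and Levy [1]. Drori [3] found the exact complexity of smooth convex minimization, which is attained by the method of Kim and Fessler [6]. Drori and Taylor [4] determined the worst case of minimization over the span of *all* gradients, and derived low-dimensional searches with the same guarantee. These results concern well-chosen weights. For general weights, conditions of the form $w_k^2\le C\sum_{i\le k}w_i$ are a standard route to upper bounds; see [11].

The closest negative results concern strongly convex functions. Das Gupta et al. [2] give examples on which nonlinear conjugate gradient methods do no better than steepest descent. Kuruzov, Dorofeev and Gasnikov [7] construct slow trajectories for SESOP with subexponentially growing weights. They also observe that one trajectory can serve a whole family of subspace methods, an idea we use as well. Their subject is the linear rate, and their construction treats all polynomial weights alike. We are not aware of earlier lower bounds for general weights in the convex case.

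### 1.2 Sharp rates

Table 1 summarizes our answers. Here $m$ is the number of stored steps and gradients. The constants in $\Theta$ may depend on $m$, $p$ and $\alpha$.

| Directions | Weights | Worst case of $(f(x_N)-f(x_*))/(LR^2)$ |
|---|---|---|
| anchor and sum | $(k+1)^p,\ p\le0$ | $\Theta(N^{-1})$ |
| anchor and sum | $(k+1)^p,\ 0\le p\le1$ | $\Theta(N^{-1-p})$ |
| anchor and sum | $(k+1)/\log(k+e)$ | $\Theta(N^{-2}\log N)$ |
| anchor and sum | $(k+1)^p,\ p\ge1$ | $\Theta(N^{-2})$ |
| anchor and sum | $\exp(k^\alpha),\ 0<\alpha\le1$ | $\Theta(N^{\alpha-2})$ |
| anchor only | | $\Theta(N^{-1})$ |
| sum only | any positive | exactly $1/(4\omega_{m+2}^2)$ for $N\ge m+3$ |
| neither | | exactly $1/(4\omega_{m+1}^2)$ for $N\ge m+2$ |

Table 1: Worst-case error of SESOP.

Weights can fail in two ways. If they grow slowly, one large early gradient dominates the sum for a long time. If they grow quickly, the sum remembers only a short window. Theorem 1 accounts for both effects and for mixtures of them.

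Section 2 reduces the worst case to a convex program in $N+1$ scalars. Section 3 characterizes the weights that give the optimal order. Section 4 treats the methods without the anchor, and Section 5 concludes.

## 2 SESOP with general weights

### 2.1 Subspace structure and worst-case error

Fix $m\ge0$ and positive weights $w_k$, and put $p_k=x_k-x_{k-1}$. The search space $\mathcal D_k$ is spanned by:

1. the current gradient $g_k$;
2. the gradients $g_{k-1},\dots,g_{k-m}$ and the steps $p_k,\dots,p_{k-m+1}$, as far as they exist;
3. the anchor, the sum, both or neither, depending on the variant.

The next iterate is any minimizer of $f$ on $x_k+\mathcal D_k$. Equivalently,

$$p_{k+1}\in\mathcal D_k,\qquad g_{k+1}\perp\mathcal D_k. \tag{2}$$

Let $E_N$ be the supremum of $(f(x_N)-f(x_*))/(LR^2)$ over all dimensions, all functions as in Section 1, and all runs of $N\ge1$ iterations. By scaling and translation we may take $L=R=1$ in upper bounds, and $x_0=0$ throughout. We write $q=m+1$.

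### 2.2 Certifying a slow run

For finitely many triples $(x_i,g_i,f_i)$, define

$$I_{ij}=f_i-f_j-\langle g_j,x_i-x_j\rangle-\frac1{2L}\|g_i-g_j\|^2 .$$

By [12, Theorem 4], for $0\le\mu<L$ the triples are points, gradients and values of a $\mu$-strongly convex function with $L$-Lipschitz gradient if and only if, for all $i,j$,

$$I_{ij}\ge\frac{\mu L}{2(L-\mu)}\Big\|x_i-x_j-\frac{g_i-g_j}{L}\Big\|^2 .$$

Suppose that triples indexed by $0,\dots,N,*$ satisfy (2), that $g_*=0$ and $f_*=0$, and that $I_{ij}>0$ for all $i\ne j$. Then the criterion holds for some $\mu>0$. The triples form the unique run of SESOP on a strongly convex function, and

$$E_N\ge\frac{f_N}{L\|x_*\|^2}. \tag{3}$$

In particular, our lower bounds do not depend on tie-breaking.

We also use the following consequence of the continuity of orthogonal projections.

**(P)** Suppose that spanning vectors of a varying subspace converge to linearly independent vectors, all orthogonal to $g$. Then the projection of $g$ onto the orthogonal complement of the subspace converges to $g$.

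### 2.3 Complexity analysis

For a sequence $\epsilon_0,\dots,\epsilon_N\ge0$, write $\Delta_k=\epsilon_k-\epsilon_{k+1}$. Let $V_N(w)$ be the maximum of $\epsilon_N$ subject to

$$\epsilon_n^2\le2\Delta_n,\qquad \Big(\sum_{k=0}^n w_k\epsilon_k\Big)^2\le2\sum_{k=0}^n w_k^2\Delta_k,\qquad 0\le n<N. \tag{4}$$

This is a convex program. Its feasible sequences are nonincreasing and satisfy $\epsilon_0\le2$.

**Theorem 1** *With both Nemirovski directions and any positive weights, $E_N\le V_N(w)$. If moreover $K^{-1}\le w_{k+1}/w_k\le K$ for all $k$, then*

$$E_N\ge c\,V_N(w)\qquad\text{for all }N\ge1,$$

*where $c>0$ depends only on $K$ and $m$. With the anchor but without the sum, $c/N\le E_N\le 2/(N+1)$, where $c>0$ depends only on $m$. The lower bounds hold in dimension $N+2$.*

**Proof of Theorem 1** We need three propositions. The first repeats the argument of [9].

**Proposition 1** *The upper bounds of Theorem 1 hold.*

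**Proof of proposition** Put $\epsilon_k=f(x_k)-f(x_*)$. Since $g_k\in\mathcal D_k$, we have $\|g_k\|^2\le2\Delta_k$. With the anchor, (2) gives $g_k\perp x_k$, so convexity gives $\epsilon_k\le\langle g_k,-x_*\rangle\le\|g_k\|$. This proves the first constraint in (4).

That constraint implies $1/\epsilon_{k+1}\ge1/\epsilon_k+1/2$ as long as the errors are positive. Hence $\epsilon_N\le2/(N+1)$, and the same argument shows $V_N(w)\le2/(N+1)$.

With the sum, $g_k\perp d_{k-1}^{(2)}$, and therefore

$$\Big(\sum_{k\le n}w_k\epsilon_k\Big)^2\le\|d_n^{(2)}\|^2=\sum_{k\le n}w_k^2\|g_k\|^2\le2\sum_{k\le n}w_k^2\Delta_k .\qquad■$$

The next proposition is the main construction. It builds a run with a prescribed decay of the error, ignoring the anchor for the moment. Each step will be a combination of $g_k$ and the sum, chosen so that steps far apart in time are correlated only through one fixed vector $e$.

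**Proposition 2** *Let $Q\ge1$ and $\kappa=1/(8Q)$. There is $\delta=\delta(Q,m)\in(0,1)$ with the following property. Let $h_1>\dots>h_{N+1}\ge0$, and put*

$$\gamma_k=\kappa(h_k-h_{k+1}),\qquad a_k=\sum_{l=1}^kw_lh_l,\qquad s_k^2=\sum_{l=1}^kw_l^2\gamma_l .$$

*Assume that, for indices in $1,\dots,N$, consecutive terms of each of $(h_k)$, $(\gamma_k)$, $(w_k)$ differ by a factor of at most $Q$, and that*

$$h_k^2\le\delta\gamma_k,\qquad a_k^2\le\delta s_k^2. \tag{5}$$

*Then there are linearly independent vectors $e,g_1,\dots,g_N$ with $\|e\|=1$, and numbers $\beta_k\ge0$, $t_k>0$, such that with*

$$S_k=\sum_{l=1}^kw_lg_l,\qquad y_1=0,\qquad y_{k+1}=y_k-t_k(g_k+\beta_kS_{k-1}),\qquad F_k=\tfrac12h_k+\gamma_k$$

*the following hold:*

- *(a) $\langle g_k,e\rangle=h_k$ and $\|g_k\|^2=\gamma_k$;*
- *(b) $g_k$ is orthogonal to $S_{k-1}$ and to $g_l$ for $k-q\le l<k$;*
- *(c) the triples $(y_k,g_k,F_k)$ satisfy $I_{ij}>0$ for $i\ne j$, with $L=1$.*

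*The statement also holds without the sum: omit all assumptions and conclusions involving $w,a,s,S$, and take $\beta_k=0$.*

**Proof of proposition** Below, $C$ denotes constants depending only on $Q$ and $m$, and $\delta$ is small in terms of them. Empty sums are zero.

*Step 1: coefficients.* For $k\le q+1$, and for all $k$ in the version without the sum, put $\beta_k=0$ and $\sigma_k=h_k$. Otherwise let $r=k-q-1$, and define $\sigma_k,\beta_k$ by

$$\sigma_k=h_k+\beta_ka_{k-1},\qquad \beta_ks_r^2=\sigma_ka_r. \tag{6}$$

Thus $\sigma_k=h_k/(1-a_ra_{k-1}/s_r^2)$. The ratio assumptions give $a_k\le Ca_r$ and $s_k^2\le Cs_r^2$. Using (5) and $w_kh_k\le a_k$, we obtain

$$h_k\le\sigma_k\le2h_k,\qquad 0\le w_k\beta_k\le C\delta\le1,\qquad \beta_k^2s_{k-1}^2\le C\delta\gamma_k. \tag{7}$$

*Step 2: vectors.* Define a symmetric matrix $U$ by

$$U_{kl}=\begin{cases}\gamma_k+\beta_k^2s_{k-1}^2,& l=k,\\ \beta_k(w_l\gamma_l+\beta_ls_{l-1}^2),&k-q\le l<k,\\ \sigma_k\sigma_l,&l<k-q.\end{cases}$$

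The matrix $U-\sigma\sigma^T$ vanishes outside the band $|k-l|\le q$. By (5) and (7), its $k$-th diagonal entry is at least $(1-4\delta)\gamma_k$. The other entries of row $k$ have absolute value at most $C\delta\gamma_k$. So the matrix is strictly diagonally dominant, and hence positive definite.

Choose vectors $\zeta_k$ having this Gram matrix, and a unit vector $e$ orthogonal to them. The vectors $u_k=\sigma_ke+\zeta_k$ have Gram matrix $U$. Define recursively

$$g_k=u_k-\beta_kS_{k-1}.$$

Then $e,g_1,\dots,g_N$ are linearly independent, and (6) gives $\langle g_k,e\rangle=h_k$ by induction. Every $v\in\operatorname{span}(u_1,\dots,u_{k-q-1})$ satisfies

$$\langle u_k,v\rangle=\sigma_k\langle e,v\rangle. \tag{8}$$

*Step 3: orthogonality.* Without the sum, $g_k=u_k$, and (a), (b) can be read off from $U$. With the sum, we show by induction that $\|g_k\|^2=\gamma_k$ and

$$g_k\perp H_k:=\operatorname{span}(S_{k-q-1},u_{k-q},\dots,u_{k-1}).$$

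The space $H_k$ contains $g_l$ and $S_l$ for $k-q\le l<k$, so this implies (b).

Assume the claim for indices below $k$. Then $\|S_l\|^2=s_l^2$ for $l<k$. For $k-q\le l<k$, the vectors $g_{l+1},\dots,g_{k-1}$ are orthogonal to $u_l$, and so

$$\langle S_{k-1},u_l\rangle=\langle S_l,u_l\rangle=w_l\gamma_l+\beta_ls_{l-1}^2. \tag{9}$$

Comparison with $U_{kl}$ gives $\langle g_k,u_l\rangle=0$.

If $r=k-q-1\ge1$, then $g_{r+1},\dots,g_{k-1}$ are orthogonal to $S_r$. By (8) and (6),

$$\langle g_k,S_r\rangle=\sigma_ka_r-\beta_ks_r^2=0.$$

Finally, $U_{kk}=\|g_k\|^2+\beta_k^2s_{k-1}^2$ gives $\|g_k\|^2=\gamma_k$.

*Step 4: the other inner products.* We claim that

$$\langle g_j,u_l\rangle\ \begin{cases}\le h_j\sigma_l,&l<j-q,\\ =0,&j-q\le l<j,\\ =\gamma_j,&l=j,\\ \ge0,&j<l\le j+q,\\ =h_j\sigma_l,&l>j+q.\end{cases} \tag{10}$$

Without the sum this is immediate from $U$. With the sum, the second and third lines follow from Step 3. In the fourth line the inner product is $\beta_lw_j\gamma_j$. The fifth line is (8).

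For the first line, fix $l$ and put $b_k=\langle S_k,u_l\rangle-a_k\sigma_l$. For $j>l+q$, (6) gives

$$\langle g_j,u_l\rangle=h_j\sigma_l-\beta_jb_{j-1},\qquad b_j=(1-w_j\beta_j)\,b_{j-1}.$$

By (7) it suffices to show $b_{l+q}\ge0$. Equation (6) gives $\beta_ls_{l-1}^2\ge\sigma_la_{l-q-1}$. Together with (9), this yields

$$b_{l+q}\ge w_l\gamma_l-\sigma_l(a_{l+q}-a_{l-q-1})\ge w_l(\gamma_l-Ch_l^2)>0 .$$

*Step 5: interpolation.* Put

$$D_l=\frac{h_l-h_{l+1}}2=4Q\gamma_l,\qquad t_l=\frac{D_l}{h_l\sigma_l}.$$

Since $\frac12\|g_i-g_j\|^2\le\gamma_i+\gamma_j$, we have $I_{ij}\ge B_{ij}-2\gamma_j$, where

$$B_{ij}=\tfrac12(h_i-h_j)-\langle g_j,y_i-y_j\rangle .$$

For $i<j$,

$$B_{ij}=\sum_{l=i}^{j-1}\big(D_l-t_l\langle g_j,u_l\rangle\big).$$

All terms are nonnegative by (10), because $h_j\le h_l$. The last term equals $D_{j-1}\ge4\gamma_j$.

For $i>j$,

$$B_{ij}=\sum_{l=j}^{i-1}\big(t_l\langle g_j,u_l\rangle-D_l\big).$$

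The first term is at least $D_j(1/(2\delta)-1)$. The next $q$ terms sum to at least $-CD_j$. The remaining terms equal $D_l(h_j/h_l-1)\ge0$. For small $\delta$, therefore, $B_{ij}\ge D_j\ge4\gamma_j$.

In both cases $I_{ij}>0$. ■

We now restore the anchor. After a very long first step, the anchor points almost exactly along $g_0$. Orthogonality to it then requires only a small change in the later gradients.

**Proposition 3** *Under the assumptions of Proposition 2, SESOP with the anchor has $E_N\ge h_N/10$. The sum is present or absent as in that proposition.*

**Proof of proposition** Let $e_0$ be a unit vector orthogonal to the vectors of Proposition 2, and let $T$ be large. We construct a run with gradients $\tilde g_k$. Set

$$\tilde g_0=e_0,\qquad f_0=1,\qquad x_1=-Te_0,\qquad x_*=-e-2e_0 .$$

For $k\ge1$, let $\tilde g_k$ be the projection of $g_k$ onto $\mathcal D_{k-1}^\perp$, where the search spaces are formed from the new run. Put

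$$f_k=F_k,\qquad x_{k+1}=x_k-t_k\big(\tilde g_k+\beta_kd_{k-1}^{(2)}\big).$$

Then (2) holds. In particular, $\tilde g_k\perp x_k$.

We show by induction that $\tilde g_k\to g_k$ as $T\to\infty$. For $k\le q+1$, the space $\mathcal D_{k-1}$ is spanned by $\tilde g_0,\dots,\tilde g_{k-1}$. For $k>q+1$ it is spanned by

$$\tilde g_{k-q},\dots,\tilde g_{k-1},\qquad x_{k-1}/T,\qquad d^{(2)}_{k-q-1}\ \text{(if the sum is present)},$$

since the stored steps are combinations of these vectors. Their limits are $g_{k-q},\dots,g_{k-1}$, $-e_0$ and $w_0e_0+S_{k-q-1}$. In both cases the limits are independent and orthogonal to $g_k$, so (P) applies.

For $i,j\ge1$, the difference $x_i-x_j$ converges to $y_i-y_j$ plus a multiple of $e_0$. Hence $I_{ij}$ converges to its positive value in Proposition 2.

For the other pairs, note that $\gamma_j\le h_j/8$, so that $h_j\le1/8$ by (5). For $i,j\ge1$ we obtain

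$$I_{0j}\to\tfrac12-\tfrac12h_j-\tfrac32\gamma_j>0,\qquad I_{*j}\to\tfrac12h_j-\tfrac32\gamma_j>0,$$

$$I_{i0}\to+\infty,\qquad I_{i*}\to\tfrac12(h_i+\gamma_i)>0 .$$

Also $I_{0*}=I_{*0}=\frac12$. For large $T$, (3) applies with $\|x_*\|^2=5$ and $f_N\ge h_N/2$. ■

It remains to choose $h$. Without the sum, take $Q=2$ and

$$h_k=\frac{\kappa\delta}{4}\cdot\frac{2N+1-k}{N^2}. \tag{11}$$

Then $\gamma_k$ is constant, $h_k^2\le\delta\gamma_k$, and $h_N\ge\kappa\delta/(4N)$.

With the sum, Appendix A turns an optimal solution of (4) into a sequence that satisfies the assumptions of Proposition 2 and has $h_N\ge c(K,m)V_N(w)$. Proposition 3 completes the proof of Theorem 1. ■

## 3 Weights that give the optimal order

Define

$$W_n=\sum_{k=0}^nw_k,\qquad M_n=\max_{0\le k\le n}\frac{w_k}{k+1},\qquad \tau_n=\frac{W_n}{M_n}.$$

We always have $1\le\tau_n\le(n+1)^2$.

**Theorem 2** *For any positive weights, $V_N(w)=O(N^{-2})$ if and only if there is $c>0$ such that*

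$$\max_{n<N}\tau_n\ge cN^2\qquad\text{for all }N\ge1. \tag{12}$$

*Consequently, (12) is sufficient for SESOP with both Nemirovski directions to have $E_N=O(N^{-2})$. It is also necessary when the ratios $w_{k+1}/w_k$ are bounded above and below.*

**Proof of Theorem 2** The two implications are the next two propositions, and the last assertions follow from Theorem 1. For a nonincreasing sequence $\epsilon$, write

$$A_n=\sum_{k\le n}w_k\epsilon_k,\qquad P_n=\sum_{k\le n}w_k^2\Delta_k.$$

We will use

$$\sum_{k\le n}W_k\Delta_k=\sum_{k\le n}w_k(\epsilon_k-\epsilon_{n+1})\le A_n. \tag{13}$$

**Proposition 4** *Condition (12) implies $V_N(w)=O(N^{-2})$.*

**Proof of proposition** Let $\epsilon$ satisfy (4), and put $Y=\max_{k\le N}(k+1)^2\epsilon_k$. For every $k$, choose $n(k)\le k$ with $\tau_{n(k)}\ge c(k+1)^2$. Then also $(n(k)+1)^2\ge c(k+1)^2$.

Fix $n<N$ and split the indices $k\le n$ into two kinds. If $M_k\le2M_{n(k)}$, then

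$$w_k^2\le M_k^2(k+1)^2\le\frac2cM_nW_k.$$

By (13), these indices contribute at most $(2/c)M_nA_n$ to $P_n$.

Group the other indices by the integer $i\ge0$ for which $2^{-i-1}M_n<M_k\le2^{-i}M_n$. Let $k_i$ be the first index with $M_{k_i}>2^{-i-1}M_n$. An index $k$ in group $i$ has $M_{n(k)}<M_k/2$, so $n(k)<k_i\le k$. It follows that $c(k+1)^2\le k_i^2$. Group $i$ therefore contributes at most

$$4^{-i}M_n^2k_i^2\epsilon_{k_i}/c\le4^{-i}M_n^2Y/c.$$

Summing these bounds gives $A_n^2\le2P_n\le C(M_nA_n+M_n^2Y)$, where constants depend only on $c$. Hence $A_n\le CM_n(1+\sqrt Y)$. For $1\le k\le N$, take $n=n(k-1)$ to get

$$\epsilon_k\le\frac{A_n}{W_n}\le\frac{C(1+\sqrt Y)}{k^2}.$$

Since $\epsilon_0\le2$, we conclude that $Y\le C(1+\sqrt Y)$. Thus $Y$ is bounded independently of $N$. ■

**Proposition 5** *Put $\tau=\max_{n<N}\tau_n$. For an absolute constant $c_0>0$,*

$$V_N(w)\ge c_0\min\{N^{-1},(\tau N)^{-2/3}\}.$$

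*If $M_n$ is constant for $n<N$, then also $V_N(w)\ge c_0\min\{N^{-1},\tau^{-1}\}$.*

**Proof of proposition** It suffices to satisfy (4) with an absolute constant in place of $2$, because the sequence can then be scaled down.

Let $J=\lceil(\tau N)^{1/3}\rceil\le N$ and $\ell=\tau/J$. Put

$$\eta=\min\{J^{-2},\,N^{-1},\,(\ell N)^{-1}\}.$$

Then $\eta\tau\le1$. Choose $j<J$ with $M_{J-1}=w_j/(j+1)$, and put $b=(j+1)^{-2}$.

Call $n<N$ *late* if $M_n>M_{J-1}$. The late indices form a final interval. For each of them $M_n$ is attained at an index at least $J$, so $W_n\le\ell\max_{k\le n}w_k$.

Let $n_1$ be the first late index. As long as possible, let $n_{i+1}<N$ be the first index with $W_{n_{i+1}}\ge2W_{n_i}$. Let $k_i\le n_i$ maximize $w_k$ over $k\le n_i$, and put $\ell_i=W_{n_i}/w_{k_i}\le\ell$. We have $\ell_1\le n_1+1$, and $\ell_i\le2(n_i-n_{i-1})$ for $i>1$. Hence $\sum_i\ell_i^2\le2\ell N$.

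Define a sequence by $\epsilon_N=\eta$ and, for $k<N$,

$$\Delta_k=b\,\mathbf 1_{k=j}+\frac{b}{j+1}\mathbf 1_{k\le j}+\frac\eta J\mathbf 1_{k<J}+\frac\eta N+\eta^2\sum_{i:\,k_i=k}\ell_i^2 .$$

Then $\epsilon_k\le5\eta+2b\,\mathbf 1_{k\le j}$. Since $\eta^2\le\eta/N$ and $b^2\le b/(j+1)$, we get $\epsilon_k^2\le C\Delta_k$. Also

$$A_n\le5\eta W_n+2bW_{\min(n,j)}.$$

The Cauchy–Schwarz inequality and the second term of $\Delta_k$ give $b^2W_{\min(n,j)}^2\le P_n$. It remains to bound $\eta W_n$, and there are three cases.

- If $n<J$, the Cauchy–Schwarz inequality and the third term give $\eta^2W_n^2\le P_n$.
- If $n\ge J$ is not late, then $\eta^2W_n^2\le\eta^2\tau^2w_j^2b\le P_n$ by the first term.
- If $n$ is late, take the last $n_i\le n$. The last term gives $P_n\ge\eta^2W_{n_i}^2\ge\eta^2W_n^2/4$.

This proves the first bound. If $M_n$ is constant, use $J=1$. There are then no late indices, and the same argument works with $\eta=\min\{N^{-1},\tau^{-1}\}$. ■

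If $V_N(w)=O(N^{-2})$, Proposition 5 forces $\tau N\ge cN^3$ for large $N$. Together with $\tau\ge1$, this gives (12) and proves Theorem 2. ■

The first five rows of Table 1 are derived in Appendix B.

Condition (12) is not just a restriction on overall growth. Let $w_{k+1}=2w_k$ when $\lfloor\log_2(k+1)\rfloor$ is even, and $w_{k+1}=w_k$ otherwise. These weights grow exponentially. Yet for $n+1=4,16,64,\dots$ we have $W_n\ge(n+1)w_n/2$ and $M_n\le4w_n/(n+1)$. Thus (12) holds and $E_N=O(N^{-2})$, whereas the weights $e^k$ give only $\Theta(1/N)$.

## 4 Removing the anchor

**Theorem 3** *Consider SESOP without the anchor. Put $n=m+1$ if the sum is absent, and $n=m+2$ if it is present with any positive weights. Then, with $\omega_n$ given by (1),*

$$E_N=\frac1{4\omega_n^2}\qquad\text{for every }N\ge n+1.$$

*The supremum is approached in dimension $N+1$.*

**Proof of Theorem 3** We prove the two inequalities separately. The upper bound uses the multipliers of [4, 6].

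**Proposition 6** *Under the conditions of Theorem 3, $E_N\le1/(4\omega_n^2)$.*

**Proof of proposition** For $k<n$, the search space is $\operatorname{span}(g_0,\dots,g_k)$. When the sum is present and $k=m+1$, it is the sum that supplies $g_0$. Thus $g_0,\dots,g_n$ are mutually orthogonal, and $g_k\perp x_i$ for $i\le k\le n$.

Put $\epsilon_k^+=f(x_k)-f(x_*)-\frac12\|g_k\|^2$. The inequalities $I_{*k}\ge0$ and, for $k\ge1$, $I_{k-1,k}\ge0$ read

$$\epsilon_k^++\|g_k\|^2\le\langle g_k,-x_*\rangle,\qquad \epsilon_k^++\|g_k\|^2\le\epsilon_{k-1}^+ .$$

Multiply them by $\omega_k$ and $\omega_{k-1}^2$, respectively, and sum over $k\le n$. Use $\omega_k+\omega_{k-1}^2=\omega_k^2$ and write $G=\sum_{k\le n}\omega_kg_k$. This gives

$$\omega_n^2\epsilon_n^+\le\langle G,-x_*\rangle-\|G\|^2\le\tfrac14 .$$

The next iterate is at least as good as a gradient step, so its error is at most $\epsilon_n^+$. Later errors are no larger. ■

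For the lower bound, we begin with orthogonal gradients, as in [3, 5], and make the first step very long. Once $g_0$ has left the search space, a tiny gradient pointing along that step suffices to support a large error.

**Proposition 7** *Under the conditions of Theorem 3, $E_N\ge1/(4\omega_n^2)$.*

**Proof of proposition** *The initial part.* Put $\phi_n=1$, and for $k=n,\dots,0$ define

$$\phi_{k-1}=\frac{2\omega_k}{2\omega_k-1}\,\phi_k,\qquad c_k=\sqrt{\phi_{k-1}-\phi_k}.$$

We have $\phi_{k-1}^2/c_k^2=4\omega_k^2\phi_k/(2\omega_k-1)$ and $\omega_{k-1}^2=\omega_k(\omega_k-1)$. Induction on $k$ therefore gives

$$\sum_{l=0}^k\frac{\phi_{l-1}^2}{c_l^2}=4\omega_k^2\phi_k .$$

Take orthonormal vectors $e_0,\dots,e_n$. For $k\le n$ set

$$g_k=c_ke_k,\qquad f_k=\phi_k+\tfrac12c_k^2,\qquad x_{k+1}=x_k-T_kg_k,$$

and let

$$x_*=-\sum_{k=0}^n\frac{\phi_{k-1}}{c_k}e_k.$$

Thus $\|x_*\|^2=4\omega_n^2$. We take $T_1=\dots=T_n=T$ large and fixed, and $T_0=\rho^{-2}$ with $\rho\downarrow0$.

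*The tail.* Without the sum, let $v=-e_0$. With the sum, let $v$ be the unit vector in $\operatorname{span}(e_0,e_1)$ that is orthogonal to $w_0g_0+w_1g_1$ and has $\langle v,e_0\rangle<0$.

Apply Proposition 2 without the sum, using (11) with $N-n$ in place of $N$. Index its data by $k=n+1,\dots,N$ and denote them by $\hat g_k,\hat F_k,\hat t_k,\hat h_k$. Embed them so that $e=v$ and the components $\zeta_k$ are orthogonal to $e_0,\dots,e_n$. For $k>n$ put

$$g_k=\rho\,\Pi_k\hat g_k,\qquad f_k=1+\rho^2\hat F_k,\qquad x_{k+1}=x_k-\hat t_kg_k,$$

where $\Pi_k$ is the projection onto $\mathcal D_{k-1}^\perp$. Condition (2) holds throughout.

Every step is parallel to its gradient. Hence, for $k>n$, the space $\mathcal D_{k-1}$ is spanned by $g_{k-q},\dots,g_{k-1}$ and, if the sum is present, $d^{(2)}_{k-q-1}$. Here $k-q\ge1$ without the sum, and $k-q\ge2$ with it.

Divide the tail gradients in this list by $\rho$. By induction, the listed vectors converge to independent vectors orthogonal to $\hat g_k$. In particular, the sum converges to $w_0g_0+w_1g_1$ plus a combination of $e_2,\dots,e_n$. By (P), $g_k/\rho\to\hat g_k$.

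*Interpolation.* We first evaluate $I_{ij}$ with $L=1$. Indices called $i$ or $j$ below are numerical unless stated otherwise.

- For $j\le n$ and $i>j$, we have $I_{ij}=T_jc_j^2+O(1)$, with a remainder bounded independently of $T$ for small $\rho$. This is positive when $T$ is large.
- For $i<j\le n$, we have $I_{ij}=\phi_i-\phi_{j-1}\ge0$. For $j\le n$, we also have $I_{*j}=0$.
- For $1\le i\le n<j$, the difference $x_i-x_j$ stays bounded, so $I_{ij}\to\phi_i-1\ge0$.
- For $j>n$, we have $\rho\langle g_j,x_j\rangle\to c_0\hat h_j|\langle v,e_0\rangle|>0$. Hence $I_{0j}$ and $I_{*j}$ tend to $+\infty$.
- For distinct $i,j>n$, the quotient $I_{ij}/\rho^2$ tends to the positive value given by Proposition 2.
- For every $i$, the quantity $I_{i*}=f_i-\frac12\|g_i\|^2$ has a limit of at least $1$.

Only the second and third items allow a zero limit. In those cases $\|g_i-g_j\|$ is bounded away from zero, also when $i=*$. Thus, for any fixed $L>1$, all inequalities are strict when $\rho$ is small. By (3), $E_N\ge1/(4L\omega_n^2)$. Let $L\downarrow1$. ■

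Propositions 6 and 7 prove Theorem 3. ■

**Remarks:**

1. The constructed steps use only $g_k$ and, where present, the sum. All lower bounds therefore remain valid if some stored steps or gradients are discarded. The upper bounds of Theorem 1 use no stored steps or gradients.

2. Without the sum, Proposition 6 also holds when only the $m$ steps are stored. Indeed, $\langle g_k,p_{k+1}\rangle<0$ unless $x_k$ is optimal. By induction, $p_1,\dots,p_k$ and $g_0,\dots,g_{k-1}$ span the same space for $k\le m$. In particular, the two-dimensional method called SESOP1$^-$ in [9], which coincides with conjugate gradients on quadratics, has
$$E_N=\frac1{4\omega_2^2}\approx0.052\qquad\text{for all }N\ge3.$$

3. The hard function depends on $N$. Theorem 3 rules out a vanishing bound in terms of $L$ and $R$ alone. It does not assert nonconvergence on a fixed function.

## 5 Conclusions

The two Nemirovski directions have different roles. Without the anchor, the guarantee in terms of $L$ and $R$ stops improving when the memory fills. The anchor alone gives the order $1/N$, and the weights of the sum determine how much is gained beyond that. For weights with bounded consecutive ratios, the scalar inequalities (4) capture the worst case up to a constant, even when a fixed number of steps and gradients is stored.

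Our lower bounds use a dimension that grows with $N$. We have not determined the best dependence of the constant in Theorem 1 on $m$, or whether the assumption on the ratios can be removed.

## Appendix

### A Smoothing a solution of (4)

Let $\epsilon$ be optimal in (4), and put $\Delta_N=\epsilon_N$. Since $\epsilon_N\le2$, we have $\epsilon_N^2\le2\Delta_N$. Also $A_N^2\le2A_{N-1}^2+2w_N^2\epsilon_N^2$. Hence, in the notation of Section 3,

$$\epsilon_n^2\le2\Delta_n,\qquad A_n^2\le4P_n,\qquad 0\le n\le N.$$

With $\theta=1/(2K)$, define for $1\le k\le N$

$$\bar\Delta_k=\sum_{l=0}^N\theta^{|k-l|}\Delta_l,\qquad \bar\epsilon_k=\sum_{i=k}^N\bar\Delta_i,$$

and put $\bar\epsilon_{N+1}=0$. Consecutive terms of $\bar\Delta$ differ by a factor of at most $2K$. For indices up to $N$, consecutive terms of $\bar\epsilon$ differ by a factor of at most $Q=2K+1$. Moreover, $\bar\epsilon_N\ge\epsilon_N$ and $\Delta_k\le\bar\Delta_k\le2$.

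Summing geometric series gives

$$\bar\epsilon_k\le3\epsilon_k+2\sum_{l<k}\theta^{k-l}\Delta_l\le3\epsilon_k+2\bar\Delta_k .$$

Therefore $\bar\epsilon_k^2\le50\bar\Delta_k$. Since $w_k\theta^{k-l}\le2^{l-k}w_l$ for $l<k$, and $\Delta_l\le\epsilon_l$, the first of these bounds also gives

$$\sum_{k=1}^nw_k\bar\epsilon_k\le5A_n .$$

Next, $w_0^2\Delta_0\le2K^3w_1^2\bar\Delta_1$, so $P_n\le3K^3\sum_{k=1}^nw_k^2\bar\Delta_k$ for $n\ge1$. Combining these estimates,

$$\Big(\sum_{k=1}^nw_k\bar\epsilon_k\Big)^2\le300K^3\sum_{k=1}^nw_k^2\bar\Delta_k .$$

Take $h_k=\lambda\bar\epsilon_k$ with $\lambda=\kappa\delta/(300K^3)$. Then $\gamma_k=\kappa\lambda\bar\Delta_k$, all assumptions of Proposition 2 hold, and $h_N\ge\lambda V_N(w)$. □

### B The rates in Table 1

All weights in the first five rows have bounded consecutive ratios. By Theorem 1, it suffices to estimate $V_N(w)$.

**Slow growth.** Suppose that $w_k/(k+1)$ is nonincreasing. Then $W_k\ge(k+1)w_k/2$, so $w_k^2\le2w_0W_k$. By (4) and (13), $A_{N-1}^2\le4w_0A_{N-1}$, and thus $V_N(w)\le4w_0/W_{N-1}$. Combining this with $V_N(w)\le2/(N+1)$ and Proposition 5, we get

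$$V_N(w)=\Theta\big(\min\{1/N,\;w_0/W_{N-1}\}\big).$$

This gives the first three rows.

**Powers $p\ge1$.** Here $\tau_n\ge(n+1)^2/(p+1)$, so Theorem 2 gives the upper bound. Proposition 5 with $\tau\le N^2$ gives the lower bound.

**Fast growth.** For $w_k=\exp(k^\alpha)$, comparison with an integral and the mean value theorem give

$$\frac{W_k}{w_k}=\Theta\big((k+1)^{1-\alpha}\big),\qquad 1-\frac{w_k^2}{w_{k+1}^2}=\Theta\big((k+1)^{\alpha-1}\big).$$

For the lower bound, set

$$\epsilon_N=\eta=\Big(4\sum_{k<N}\frac{W_k}{w_k}\Big)^{-1},\qquad \Delta_k=4\eta^2\frac{W_k}{w_k}.$$

Then $\epsilon_k\le2\eta$. Since $\sum_{k\le n}w_kW_k\ge W_n^2/2$, both constraints in (4) hold. Hence $V_N(w)\ge\eta=\Theta(N^{\alpha-2})$.

For the upper bound, let $N$ be large, $n_1=\lfloor N/2\rfloor$ and $n_2=\lfloor N/4\rfloor$. Multiply $\epsilon_N^2W_n^2\le2P_n$ by $w_n^{-2}-w_{n+1}^{-2}$ and sum over $n_1\le n<N$. This yields

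$$cN^{2-\alpha}\epsilon_N^2\le2\sum_{k<N}\Delta_k\min\{1,w_k^2/w_{n_1}^2\}\le2V_{n_2}(w)+4w_{n_2}^2/w_{n_1}^2 .$$

The last term decays faster than any power of $N$. Therefore $z_N=N^{2-\alpha}V_N(w)$ satisfies $z_N^2\le C(1+z_{n_2})$, and it is bounded by induction. □
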